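\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\large\bf On the consistency of residual tests for multi-exponential\\ Hawkes models against sectorially analytic kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
A fitted Hawkes model is usually checked by rescaling time with its compensator and comparing the spacings with the standard exponential law. This check ignores the order of the spacings, so one might expect some wrong kernels to pass it. We prove that none does if the fitted model has a constant baseline and a kernel which is a finite positive sum of exponentials, and the data come from a subcritical linear Hawkes process whose kernel is holomorphic in a sector, with a bounded, monotone and integrable majorant. This class of alternatives contains all bounded completely monotone kernels, in particular Omori's law. As a consequence, the Kolmogorov--Smirnov test and the bootstrap test of Kling and Vetter have power tending to one on long records against every such alternative, also when the true baseline varies slowly. The proof locates complex singularities of the residual distribution function. For arbitrary bounded kernels, the fitted one being positive, we obtain identification outside a discrete set of constant baselines.
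\end{quotation}

\section{Introduction}

If the events of a point process are transformed by their compensator, the resulting spacings are independent standard exponential variables. Ogata (1988) turned this fact into the standard diagnostic for self-exciting models: one transforms the events by the fitted compensator and compares the empirical distribution of the spacings, the residuals, with the exponential law. The comparison is made through a quantile plot or the Kolmogorov--Smirnov distance, and it is routine in seismology, in neuroscience (Brown et al., 2002) and in finance.

Recent theory has concentrated on the null hypothesis, where the estimation of parameters distorts the critical values. Reynaud-Bouret et al.\ (2014) correct for this by subsampling. Kling and Vetter (2024), whose paper is our starting point, calibrate the empirical Laplace transform of the residuals by a parametric bootstrap. They prove that the level is asymptotically correct for inhomogeneous Poisson processes, and they apply the test to Poisson and exponential Hawkes hypotheses. Baars et al.\ (2025) and Can et al.\ (2026) obtain distribution-free tests from the compensated counting process, and the former also prove consistency, but their statistics do not use the distribution of the spacings.

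This leaves open what the residual test verifies. It sees only the law of a single spacing, so it cannot detect all point processes: any stationary sequence of dependent exponential gaps has the residual law of a Poisson process. In applications, however, the question is narrower. One wants to know whether the excitation kernel is right, for example whether one exponential is enough or whether two exponentials or a power law are needed. It is not clear that the law of one spacing can decide this. Lallouache and Challet (2016) report that quantile plots look convincing as soon as the fitted kernel has more than one exponential term; see also the simulations of Cordi et al.\ (2018). A Hawkes process is determined by its second-order structure (Bacry and Muzy, 2016), but the residual law does not display that structure. Under a wrong kernel a residual is a nonlinear function of the whole past, and its law has no usable closed form.

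Our main result is that the law of one residual does decide the question, for fitted kernels which are finite sums of exponentials and true kernels which are holomorphic in a sector, in the sense of Condition \ref{cond}. If the limiting quantile plot follows the diagonal on any interval, however short, then both the baseline and the kernel are correct. No parameter values are excluded, the two kernels need not be close or ordered, and the true kernel may have infinite mean. It follows that the test of Kling and Vetter, for the two null hypotheses used in their paper and for all their multi-exponential extensions, has power tending to one against these alternatives on long records. To our knowledge, consistency of a test based on the residual law against a nonparametric class of kernels has not been shown before for an exponential Hawkes hypothesis.

The proof takes place in the complex plane. Consider a burst of $k$ almost simultaneous events after a very long silence. The fitted intensity following this burst vanishes at a complex time $x_k$, so the inverse of the fitted compensator has a branch point there. We show that this branch point survives the average over all pasts, unless the true intensity vanishes at $x_k$ too. The exponential distribution function is entire, and so the two kernels must be proportional at all the points $x_k$. These points have real part $\log k$ up to scale, which makes them dense enough to determine a bounded holomorphic function.

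Two of our tools are classical: singularities of a parameter integral come from corners of the domain of integration (Pham, 2011), and a contour can be moved by continuing a real change of variables analytically (Aguilar and Combes, 1971). Coalescing groups of events after a long empty interval are also used by Petrillo (2026), for a different purpose and without complex continuation.

Section \ref{sec:setting} describes the test and the residual law. The results are stated in Section \ref{sec:results}, examples follow in Section \ref{sec:ex}, and Section \ref{sec:proofs} contains the proofs.

\section{Setting}\label{sec:setting}

We observe the events $0<t_1<t_2<\ldots$ of a point process $N$ on $[0,T]$ with conditional intensity
\begin{equation}\label{truth}
m(t/T)+\int_{[0,t)}g(t-s)\,dN(s),
\end{equation}
where $m:[0,1]\to(0,\infty)$ is continuous, $g\ge0$ and $\eta=\int_0^\infty g<1$. We let $T\to\infty$. After dividing time by $T$, this is the infill scheme of Kwan et al.\ (2024). It differs from the scheme of Chen and Hall (2013), used by Kling and Vetter, in that the record contains a growing number of memory lengths.

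The null hypothesis is that the intensity equals
\[
\lambda(t,\theta)=\nu+\int_{[0,t)}h(t-s)\,dN(s),\qquad h(x)=\sum_{l=1}^d\alpha_le^{-\beta_lx},
\]
for some $\theta=(\nu,\alpha_1,\beta_1,\ldots,\alpha_d,\beta_d)\in\Theta$. Here $\Theta$ is a compact set on which $\nu>0$, $\alpha_l\ge0$, $\beta_l>0$ and $\int h<1$. With $t_0=0$, the residuals and their empirical Laplace transform are
\[
R_j(\theta)=\int_{t_{j-1}}^{t_j}\lambda(t,\theta)\,dt,\qquad L_T(u,\theta)=\frac1{N(T)}\sum_{j=1}^{N(T)}e^{-uR_j(\theta)}.
\]
For a positive integrable weight $w$, put
\[
\Delta_T(\theta)^2=\int_0^\infty\Big(L_T(u,\theta)-\frac1{1+u}\Big)^2w(u)\,du .
\]
The test of Kling and Vetter evaluates $\Delta_T$ at a maximum likelihood estimator $\hat\theta$. It then simulates Hawkes processes with parameter $\hat\theta$ on $[0,T]$, refits each of them and recomputes the statistic. It rejects if $\Delta_T(\hat\theta)$ exceeds the empirical quantile of the simulated values which corresponds to the nominal level. That level is fixed in $(0,1)$, and the number of simulations may depend on $T$.

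The limit of the empirical residual law is described by Palm distributions. Let $\varrho$ be a probability measure with compact support in $(0,\infty)$, and let $\mu_-$ and $\mu_+$ be the smallest and largest points of the support. Under $\P$, we draw a baseline $\mu$ from $\varrho$ and then take the Palm version of the stationary Hawkes process with baseline $\mu$ and kernel $g$. It has an event at the origin. We write $0=s_0<s_1<s_2<\ldots$ for the ages of its events in $(-\infty,0]$ and call $s=(s_j)$ the configuration. Until the next event, the true and the fitted intensity at time $x$ are
\[
\lambda(x)=\mu+\sum_{j\ge0}g(x+s_j),\qquad\hat\lambda(x)=\nu+\sum_{j\ge0}h(x+s_j).
\]
The integrals of $\lambda,\hat\lambda,g,h$ from $0$ to $x$ are denoted by $\Lambda(x),\hat\Lambda(x),G(x),H(x)$. The typical residual $R$ is the value of $\hat\Lambda$ at the first event after the origin. Its survival function is
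\begin{equation}\label{defS}
S(a)=\P(R>a)=\E\exp\big(-\Lambda(\hat\Lambda^{-1}(a))\big).
\end{equation}
For the model (\ref{truth}), the relevant $\varrho$ is the image under $m$ of the probability measure proportional to $m(t)\,dt$. It is a point mass exactly when $m$ is constant.

\section{Results}\label{sec:results}

\begin{condition}\label{cond}
\begin{itemize}
\item[(a)] For some $\vartheta\in(0,\pi/2)$, the kernel $g$ extends to a continuous function on the sector $\Sigma=\{x:|\arg x|\le\vartheta\}\cup\{0\}$ which is holomorphic in the interior. On $\Sigma$ we have $|g(x)|\le\phi(\Re x)$ for a bounded, non-increasing and integrable function $\phi>0$.
\item[(b)] We have $\nu>0$. Either $h=0$, or $h(x)=\sum_{l=1}^d\alpha_le^{-\beta_lx}$ with $0<\beta_1<\ldots<\beta_d$, non-zero real $\alpha_l$, and $h>0$ on $[0,\infty)$.
\end{itemize}
\end{condition}

The sector may be arbitrarily narrow, and $g=0$ is allowed. Every $\theta\in\Theta$ satisfies (b) once equal rates are merged and zero terms are dropped.

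\begin{theorem}\label{thm1}
Assume Condition \ref{cond} and let $\gamma>0$. If $S(a)=e^{-\gamma a}$ on a set with an accumulation point in $(0,\infty)$, then $\varrho$ is the point mass at $\gamma\nu$ and $g=\gamma h$. In particular, $R$ is standard exponential if and only if $\mu=\nu$ almost surely and $g=h$.
\end{theorem}

Theorem \ref{thm1} rests on the following description of $S$ off the real axis. Let $h\ne0$. By Rouch\'e's theorem, for large $k$ there is a complex number $x_k$ with
\begin{equation}\label{defxk}
\nu+kh(x_k)=0,\qquad x_k=\beta_1^{-1}\big(\log(\alpha_1k/\nu)+\ii\pi\big)+o(1).
\end{equation}
Put $a_k=\nu x_k+kH(x_k)$. Then $\Re a_k\sim k\int h$ and $\Im a_k\to\pi\nu/\beta_1$. These points depend on the fitted model only.

\begin{theorem}\label{thm2}
Assume Condition \ref{cond} with $h\ne0$. For every sufficiently large $k$, the function $S$ continues analytically along the vertical segment $[\Re a_k,a_k)$. If $\mu_-+kg(x_k)\ne0$, then some derivative of this continuation is unbounded on the segment, so that $a_k$ is a singular point.
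\end{theorem}

The statistical consequence is the following.

\begin{corollary}\label{cor}
Let the data follow (\ref{truth}), with $g$ satisfying Condition \ref{cond}(a). Suppose that there is no $\theta\in\Theta$ with $m\equiv\nu$ and $g=h$. Then $\inf_{\theta\in\Theta}\Delta_T(\theta)$ converges in probability to a positive constant, and the bootstrap test rejects with probability tending to one. The Kolmogorov--Smirnov test of the residuals also rejects with probability tending to one, with either the classical or the bootstrap critical values.
\end{corollary}

Our last result needs no analyticity and no special form of the fitted kernel. In exchange, it allows exceptional baselines.

\begin{theorem}\label{thm3}
Let $g$ and $h$ be bounded, non-negative and integrable, with $\int g<1$, $h>0$ almost everywhere and $\int|g-h|>0$. Consider the set of constant baselines $\mu$ for which some $\nu>0$ makes $R$ standard exponential. This set has no accumulation point in $(0,\infty)$.
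\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] Theorem \ref{thm1} is not a statement about extreme residuals. A wrong kernel changes $S$ on every interval, even if it has the same branching ratio and the same tail as the fitted kernel.
\item[(b)] The results are qualitative. They give no lower bound for the limit in Corollary \ref{cor}, which may be very small, and they do not concern the level of the test.
\item[(c)] Time-varying fitted baselines are not covered. Fitted power laws are covered by Theorem \ref{thm3} only. As its exceptional set depends on $h$, that theorem gives no analogue of Corollary \ref{cor} for an estimated kernel. We do not know whether exceptional baselines exist.
\end{itemize}
\end{remark}

\section{Examples}\label{sec:ex}

A bounded completely monotone kernel is the Laplace transform of a finite measure, so $|g(x)|\le g(\Re x)$ on the right half-plane and Condition \ref{cond}(a) holds. This covers bounded mixtures of exponentials, stretched exponentials, and multiples of Omori's kernel $(x+c)^{-p}$ for $c>0$ and every $p>1$. A sufficiently narrow sector also works for gamma and Weibull densities with shape at least one, for lognormal densities, for Gaussian bumps $e^{-c(x-b)^2}$, for damped oscillations $e^{-cx}(1+\cos bx)$, and for finite positive combinations of these. Since mixtures of Erlang densities are included, the class is $L^1$-dense among subcritical kernels. Histogram kernels and kernels with a pole at the origin are not included.

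Kling and Vetter test Poisson and exponential Hawkes hypotheses on eruption records, where a competing explanation of clustering is forcing by the climate. Corollary \ref{cor} shows that slow forcing, with or without excitation from the class above, cannot pass either test in the limit. Some restriction on the forcing is necessary. A stationary exponential Hawkes process is exactly a Cox process whose random rate varies on the time scale of the kernel (Petrillo, 2026), and no test can separate these two descriptions.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $K$ stand for positive constants whose values may vary. They never depend on the configuration or on $\mu\in[\mu_-,\mu_+]$. We write $x\asymp y$ if $cy\le x\le Ky$. Two standard facts are used for each fixed $\mu$.

\begin{itemize}
\item[(F1)] Under the Palm distribution the gaps form a stationary ergodic sequence. Given the past up to an event, the process continues with the Hawkes intensity (Baccelli and Br\'emaud, 2003, Chapter 1).
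\item[(F2)] The stationary process is the union of a Poisson process of finite clusters with intensity measure $\mu\mathcal M$, where $\mathcal M$ depends on $g$ only (Hawkes and Oakes, 1974). Its Palm version is obtained by adding an independent size-biased cluster $C^0$, seen from a uniformly chosen point (Daley and Vere-Jones, 2008, Chapter 13). Cluster sizes are total progenies of a Galton--Watson process with Poisson$(\eta)$ offspring, so they have an exponential moment. The probability that $C^0$ has no point before the origin is $1-\eta$.
\end{itemize}

\subsection{The past before a long gap}

Assume Condition \ref{cond}(a). Let $V(t)=\E e^{-\Lambda(t)}$, and let $\P_t$ be the law of $(\mu,s)$ with density $e^{-\Lambda(t)}/V(t)$ with respect to $\P$. This is the law given that $(0,t]$ contains no event. Put $\Phi_t=\sum_j\phi(s_j+t/2)$.

\begin{lemma}\label{lem1}
\begin{itemize}
\item[(a)] There is $\chi_0>0$ such that $\sup_{t\ge0}\E_t\exp(\sum_j\chi(s_j))<\infty$ for every integrable $\chi$ with $0\le\chi\le\chi_0$. Hence all moments of $\Phi_0$ and of $\sum_je^{-s_j}$ under $\P_t$ are bounded in $t$.
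\item[(b)] As $t\to\infty$, we have $V(t)=e^{-\mu_-t+o(t)}$, and $\Phi_t\to0$ and $\mu\to\mu_-$ in $\P_t$-probability.
\item[(c)] There is $K_0\ge\mu_-$ with $e^{-K_0u}\le V(t+u)/V(t)\le e^{-\mu_-u}$ for all $t,u\ge0$. For fixed $u$ and $t\to\infty$, this ratio tends to $e^{-\mu_-u}$, and the total variation distance between $\P_{t+u}$ and $\P_t$ tends to zero.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\mu$, the density of $\P_t$ is proportional to $\prod_je^{-(G(s_j+t)-G(s_j))}$, and each factor lies in $[e^{-1},1]$. By (F2), this tilt thins the Poisson process of clusters and multiplies the law of $C^0$ by at most $1/\E e^{-|C^0|}$, and the two remain independent. Therefore
\[
\E_t(F\mid\mu)\le K\,\E^+F
\]
for every $F\ge0$ which increases when points are added, where $\E^+$ is the Palm expectation for the baseline $\mu_+$. Using $e^y-1\le ye^y$, we get
\[
\E^+\exp\Big(\sum_j\chi(s_j)\Big)\le\E e^{\chi_0|C^0|}\,\exp\Big(\mu_+\|\chi\|_1\,\E\big(|C|e^{\chi_0|C|}\big)\Big),
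\]
where $|C|$ is the size of an ordinary cluster. This is finite for small $\chi_0$, which proves (a).

Next, $\E_t(\Phi_t\mid\mu)\le K\E^+\Phi_t\to0$ by dominated convergence. For $x\ge t$ we have $\mu\le\lambda(x)\le\mu+\Phi_t$. With $V_\mu(t)=\E(e^{-\Lambda(t)}\mid\mu)$, Jensen's inequality gives
\[
\exp\big(-u(\mu+K\E^+\Phi_t)\big)\le V_\mu(t+u)/V_\mu(t)\le e^{-u\mu}.
\]
This yields the inequalities in (c). It also yields $\log V_\mu(t)=-\mu t+o(t)$ uniformly in $\mu$, and hence (b). Finally, $e^{-(\Lambda(t+u)-\Lambda(t))}$ is bounded and tends to $e^{-\mu_-u}$ in $\P_t$-probability, which gives the rest of (c).
\end{proof}

We also need a bound at complex times. Let $\eps_0=\min(\frac12\tan\vartheta,\ \chi_0/(4\|\phi\|_1))$, and suppose that $|\Im y|\le\min(K,\eps_0\Re y)$. Integrating $g$ vertically and using $t\phi(t)\le\|\phi\|_1$, we obtain
\begin{equation}\label{cbound}
|e^{-\Lambda(y)}|\le e^{-\Lambda(\Re y)}\exp\Big(\sum_j\chi(s_j)\Big),\qquad\chi=\min(\chi_0/4,\ K\phi).
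\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

We take Theorem \ref{thm2} for granted in this subsection. A change of the time unit does not affect $R$, so from now on we assume $\beta_1=1$ if $h\ne0$. Then $h(x)\asymp e^{-x}$ on $[0,\infty)$, and
\begin{equation}\label{hreg}
|h(x+\xi)-h(x)|\le K|\xi|\,h(x),\qquad x\ge0,\quad\xi\in\mathbb C,\quad|\xi|\le2 .
\end{equation}
For $A>0$ and a configuration, put $x_0=\hat\Lambda^{-1}(A)$ and $B=\hat\lambda(x_0)-\nu$. As $\hat\lambda\le\nu+KBe^{x_0}$ on $[0,x_0]$,
\begin{equation}\label{ABx}
A\le K(1+B)x_0\,e^{x_0}.
\end{equation}
Both displays hold trivially for $h=0$. Since $x_0\le(1+B)x_0$, the quantity $(1+B)x_0$ is bounded below for fixed $A$ and tends to infinity with $A$, uniformly over configurations.

We use the following consequence of the contraction principle. If $\psi$ is holomorphic with $|\psi'-D|\le D/2$ on $|\xi|\le c$, where $D>0$, then it has a holomorphic inverse satisfying
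\begin{equation}\label{inv}
|\psi^{-1}(b)|\le2|b-\psi(0)|/D\qquad\text{on }|b-\psi(0)|<cD/2 .
\end{equation}
By (\ref{hreg}), this applies to $\psi(\xi)=\hat\Lambda(x_0+\xi)-A$ with $D=\nu+B$. Thus $\hat\Lambda^{-1}$ is holomorphic on a disc about $A$ which does not depend on the configuration. If the disc is small enough, (\ref{ABx}) and (\ref{inv}) show that (\ref{cbound}) applies to all values of $\hat\Lambda^{-1}$ on it. By (\ref{defS}) and Lemma \ref{lem1}(a), $S$ is real analytic on $(0,\infty)$. Hence $S(a)=e^{-\gamma a}$ for all $a>0$.

Suppose that $h\ne0$. Since $e^{-\gamma a}$ is entire, Theorem \ref{thm2} gives $\mu_-+kg(x_k)=0$ for all large $k$. By (\ref{defxk}), the function $\nu g-\mu_-h$ then vanishes at the distinct points $x_k=\log k+O(1)$. It is bounded and holomorphic in the interior of $\Sigma$. The map $x\mapsto x^{\pi/(2\vartheta)}$ sends this sector onto the right half-plane, and the images $z_k$ of the $x_k$ satisfy $\sum_k\Re z_k/(1+|z_k|^2)=\infty$. A bounded holomorphic function with such zeros vanishes identically (Duren, 1970, Chapter 11). So $g=\gamma'h$ with $\gamma'=\mu_-/\nu$.

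If $h=0$, then $g\ge\gamma'h$ trivially. In both cases $\Lambda\ge\gamma'\hat\Lambda$, and so
\[
e^{-\gamma'a}\ge S(a)\ge V(a/\nu)=e^{-\gamma'a+o(a)},
\]
where we used $\hat\Lambda^{-1}(a)\le a/\nu$ and Lemma \ref{lem1}(b). Therefore $\gamma=\gamma'$, and the first inequality is an equality. This forces $\Lambda=\gamma\hat\Lambda$ almost surely, that is, $\mu=\gamma\nu$ and $g=\gamma h$. The converse in the last sentence of the theorem is immediate from (\ref{defS}). \qed

\subsection{Proof of Theorem \ref{thm2}}

Choose $\rho\in(1,2]$ with $\beta_l\ge\rho$ for all $l\ge2$. For large $k$ set
\[
A=\Re a_k\asymp k,\qquad\delta=k^{-(1+\rho)/2},
\]
so that $\delta k\to0$ and $k^{-\rho}=o(\delta)$. The quantities $x_0$ and $B$ now refer to this $A$.

We first make the $k$ most recent gaps explicit. Put $r_j=s_{k+j}-s_k$ for $j\ge0$. By (F1), the pair $(\mu,r)$ has law $\P$. We write $\Lambda_r$ for its true compensator. In the rest of this subsection, $\E$, $\P_t$ and $\Phi_t$ refer to $(\mu,r)$, and $Z=\sum_je^{-r_j}\ge1$. Given $(\mu,r)$, the density of $(s_1,\ldots,s_k)$, multiplied by the probability of no event in $(0,x]$, is
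\begin{equation}\label{defp}
p(s,x)=\prod_{j=0}^{k-1}\Big(\mu+\sum_{j'>j}g(s_{j'}-s_j)\Big)\,\exp\Big(-\sum_{j=0}^{k-1}G(s_j+x)-\Lambda_r(s_k+x)\Big).
\end{equation}
Hence $S(a)=\E\int p(s,\hat\Lambda^{-1}(a))\,ds$, where the integral extends over $0<s_1<\ldots<s_k$.

The branch points of $\hat\Lambda^{-1}$ for the various configurations obstruct the path from $A$ to $a_k$. We move them out of the way by making the ages slightly complex. For $\tau\in\mathbb C$ with $|\tau|<2\delta$, let
\[
s_j^\tau=s_j+\tau\sigma_j,\qquad\sigma_j=\min(s_j,s_k,1),
\]
and let $\hat\Lambda^\tau$ be the entire function obtained from $\hat\Lambda$ by replacing $s$ with $s^\tau$. The two quantities
\[
D_1=\sum_{j<k}\sigma_j,\qquad D_2=\sum_{j\ge k}e^{-s_j}=e^{-s_k}Z
\]
measure the distance from the \emph{burst}, by which we mean the limiting configuration with $k$ events of age zero and no others. Square roots below have their cut on the negative imaginary axis and are positive on the positive real axis. The next lemma is proved in Section \ref{sub:lem2}.

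\begin{lemma}\label{lem2}
For every sufficiently large $k$ the following holds, with neighbourhoods and constants which do not depend on the configuration.
\begin{itemize}
\item[(a)] The equation $\hat\Lambda^\tau(x)=a$ has a solution $X^\tau(a)$ which is holomorphic for $|\tau|<2\delta$ and $a$ near $A$, and real for real $(\tau,a)$.
\item[(b)] The function $X=X^{-\ii\delta}$ continues to a neighbourhood of each compact part of $[A,a_k)$. Each configuration is \emph{regular} or \emph{critical}. For a regular one, $X$ continues to a neighbourhood of $[A,a_k]$. For a critical one, there are $a^*\in\mathbb C$ and a holomorphic function $Y$ on a disc $|y|<y_0$ such that, for $a=a_k-\ii\eps$ with small $\eps>0$, the function $X$ agrees near $a$ with $Y(\sqrt{a^*-\cdot}\,)$, and
\begin{equation}\label{key}
c\big(\eps+\delta(D_1+D_2)\big)\le|a^*-a|\le y_0^2/4 .
\end{equation}
\item[(c)] All values $x$ of $X^\tau$, $X$ and $Y$ satisfy $|x-x_0|\le K/(1+B)$, with $K$ independent of $k$.
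\item[(d)] Fix $0<v_1<\ldots<v_{k-1}$ and $v_k>0$, and let
\begin{equation}\label{scale}
s_j=\eps v_j\quad(1\le j<k),\qquad e^{-s_k}=\eps v_k .
\end{equation}
As $\eps\to0$, uniformly over all $r$ with $Z$ bounded, the configuration is eventually critical, $Y(0)\to x_k$, $Y'(0)$ tends to a non-zero constant which does not depend on $v$, and
\[
(a^*-a_k)/\eps=b_1(v_1+\ldots+v_{k-1})+b_2Zv_k+o(1),
\]
where the constants $b_1$ and $b_2$ have positive imaginary parts.
\end{itemize}
\end{lemma}

\emph{Step 1: the continuation.} Let $x$ be any of the values in Lemma \ref{lem2}(c). By (\ref{ABx}), $|x-x_0|/x_0\to0$ uniformly as $k\to\infty$. Moreover, $|\sigma_{j'}-\sigma_j|\le|s_{j'}-s_j|$. For large $k$, therefore, all arguments of $g$ and $G$ in $p(s^\tau,x)$ lie in the interior of $\Sigma$, and (\ref{cbound}) applies to $y=s_k^\tau+x$. Fix such a $k$; from here on constants may depend on it. As $G$ is bounded on $\Sigma$,
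\begin{equation}\label{pbound}
|p(s^\tau,x)|\le KFe^{-\Lambda_r(\Re s_k^\tau)},\qquad F=(1+\Phi_0)^k\exp\Big(\sum_j\chi(r_j)\Big).
\end{equation}
Lemma \ref{lem1}(a) gives $\sup_t\E_tF^2<\infty$. Since $\Lambda_r(t)\ge\mu_-t$, the left side of (\ref{pbound}) has an integrable majorant which is free of $\tau$ and $x$. With $J_\tau=\prod_{j=1}^k(1+\tau1_{\{s_j<1\}})$, the function
\[
I(\tau,a)=\E\int J_\tau\,p(s^\tau,X^\tau(a))\,ds
\]
is thus holomorphic for $|\tau|<2\delta$ and $a$ near $A$.

For real $\tau$, the map $s\mapsto s^\tau$ leaves $r$ unchanged and is a bijection of the domain of integration with Jacobian $J_\tau$. So $I(\tau,a)=S(a)$ for real $\tau$ and $a$, and then for all $\tau$ by analyticity. From now on $\tau=-\ii\delta$, so that $\Re s_k^\tau=s_k$. By Lemma \ref{lem2}(b) and (\ref{pbound}), $I(-\ii\delta,\cdot)$ continues $S$ along $[A,a_k)$, and it may be differentiated under the integral.

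\emph{Step 2: a high derivative.} Fix an integer $n>k+K_0$. Put $a=a_k-\ii\eps$, $L=\log(1/\eps)$ and
\[
\omega(\eps)=\eps^{k-n-1/2}\,V(L).
\]
By Lemma \ref{lem1}(c), $V(L)\ge\eps^{K_0}$, so $\omega(\eps)\to\infty$ as $\eps\to0$. We determine the limit of $S^{(n)}(a)/\omega(\eps)$ along a suitable sequence.

Regular configurations contribute $O(1)$ to $S^{(n)}(a)$, by Cauchy's estimate. For a critical one, the function $q(y)=p(s^\tau,Y(y))$ is holomorphic on $|y|<y_0$ and obeys (\ref{pbound}). Differentiating the Taylor series of $q$ term by term gives
\begin{equation}\label{deriv}
\partial_a^n\,p(s^\tau,X(a))=c_n\,q'(0)\,(a^*-a)^{1/2-n}+O\big(Fe^{-\Lambda_r(s_k)}|a^*-a|^{1-n}\big),
\end{equation}
with $c_n=\prod_{j=0}^{n-1}(j-\frac12)\ne0$. By (\ref{key}) and $Z\ge1$, the expectation of the modulus of (\ref{deriv}), restricted to critical configurations, is at most
\[
K\,V(s_k)\,(\eps+D_1+e^{-s_k})^{1/2-n}.
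\]
The region $s_{k-1}\ge1$, on which $D_1\ge1$, therefore contributes $O(1)$.

In the remaining region we substitute (\ref{scale}), which has $ds=\eps^{k-1}v_k^{-1}dv$. After taking the expectation and dividing by $\omega(\eps)$, the integrand is bounded by
\begin{equation}\label{major}
K\,\big(v_k^{\mu_--1}+v_k^{K_0-1}\big)\,(1+v_1+\ldots+v_k)^{1/2-n},
\end{equation}
by Lemma \ref{lem1}(c). This is integrable over $(0,\infty)^k$ by the choice of $n$.

\emph{Step 3: the limit.} The laws of $Z$ under $\P_L$ are tight by Lemma \ref{lem1}(a). Let $\eps\to0$ along a sequence for which they converge to the law of some $Z_\infty\in[1,\infty)$. Fix $v$ and put $t=s_k=L-\log v_k$. By Lemma \ref{lem1}(c), $V(t)/V(L)\to v_k^{\mu_-}$, and $Z$ has the same limit law under $\P_t$ as under $\P_L$.

By Lemma \ref{lem1}(b), the events in $r$ have a vanishing effect on the true intensity near the origin under $\P_t$. Differentiating (\ref{defp}) and using Lemma \ref{lem2}(d), we find
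\[
e^{\Lambda_r(t)}\,\partial_xp(s^\tau,Y(0))\longrightarrow-\big(\mu_-+kg(x_k)\big)\,e^{-kG(x_k)-\mu_-(x_k-\ii\delta)}\prod_{j=0}^{k-1}\big(\mu_-+jg(0)\big)
\]
in $\P_t$-probability. Furthermore, $q'(0)=Y'(0)\,\partial_xp(s^\tau,Y(0))$, and $J_\tau=(1-\ii\delta)^{k-1}$ eventually.

The product of (\ref{deriv}) with $\eps^{n-1/2}e^{\Lambda_r(t)}$ is bounded by $KF$. It is therefore uniformly integrable under $\P_t$, and we may pass to the limit in its $\P_t$-expectation. Dominated convergence with (\ref{major}) now yields
\begin{equation}\label{limit}
\frac{S^{(n)}(a_k-\ii\eps)}{\omega(\eps)}\longrightarrow C\,\big(\mu_-+kg(x_k)\big)\;\E\int\frac{v_k^{\mu_--1}\,dv}{\big(1-\ii b_1\sum_{j=1}^{k-1}v_j-\ii b_2Z_\infty v_k\big)^{n-1/2}},
\end{equation}
where $C\ne0$ and the integral extends over $0<v_1<\ldots<v_{k-1}$ and $v_k>0$.

The numbers $-\ii b_1$ and $-\ii b_2$ have positive real parts. We can thus insert the formula $z^{-\sigma}=\Gamma(\sigma)^{-1}\int_0^\infty u^{\sigma-1}e^{-uz}du$ with $\sigma=n-\frac12$ and integrate over $v$ first. The expectation in (\ref{limit}) equals
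\[
\frac{\Gamma(\mu_-)\,\Gamma(n-k-\mu_-+\frac12)}{(k-1)!\;\Gamma(n-\frac12)}\,(-\ii b_1)^{1-k}\,(-\ii b_2)^{-\mu_-}\;\E Z_\infty^{-\mu_-},
\]
which is not zero. Since $\omega(\eps)\to\infty$, the derivative $S^{(n)}$ is unbounded on the segment unless $\mu_-+kg(x_k)=0$. \qed

\subsection{Proof of Lemma \ref{lem2}}\label{sub:lem2}

Until part (d), all constants are independent of $k$ and all limits are taken as $k\to\infty$. Put $\psi(\xi)=\hat\Lambda^\tau(x_0+\xi)-A$. We have to invert $\psi$ at $b=a-A$, which runs along the imaginary axis from $0$ to $\ii\Im a_k=\ii\pi\nu+o(1)$. By (\ref{hreg}),
\[
|\psi(0)|\le K\delta A\to0,\qquad|\psi'(\xi)-(\nu+B)|\le K(|\xi|+\delta)B\quad\text{for }|\xi|\le1 .
\]
So (\ref{inv}) applies with $D=\nu+B$ and proves (a). If $B$ exceeds a suitable constant $B_1$, then (\ref{inv}) covers the disc $|b|\le4\nu$. Such configurations are regular and satisfy (c).

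\emph{Comparison with the Lambert function.} Suppose that $B\le B_1$. Then $x_0\to\infty$ uniformly, by (\ref{ABx}), and only the slowest exponential in $h$ matters near $x_0$. Hence $\psi-\psi_W\to0$ on compact sets, uniformly over these configurations, where
\[
\psi_W(\xi)=\nu\big(\xi+W(1-e^{-\xi})\big),\qquad W=B/\nu .
\]
The branch of the inverse which vanishes at the origin is
\[
\psi_W^{-1}(b)=b/\nu-W+\mathcal W\big(We^{W-b/\nu}\big).
\]
Here $\mathcal W$ is the principal branch of the Lambert function. It is holomorphic off $(-\infty,-1/e]$, it continues from below across every point of $(-\infty,-1/e)$, and it tends to $-1$ at $-1/e$ (Corless et al., 1996). Define $W^*$ by $W^*e^{W^*}=1/e$. For $W\ne W^*$, the inverse is then holomorphic on a neighbourhood of $[0,\ii\pi\nu]$. For $W=W^*$, it is holomorphic along $[0,\ii\pi\nu)$ and tends to $\xi^*=\log W^*+\ii\pi$, where $\psi_{W^*}'=0$ and $\psi_{W^*}''=\nu$.

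Both situations are stable under perturbations which are uniformly small on a large disc. Indeed, by Rouch\'e's theorem an inverse branch on a neighbourhood of a compact segment persists on a slightly smaller neighbourhood. In addition, every $\psi$ close to $\psi_{W^*}$ has a unique critical point $\xi_c$ near $\xi^*$, and there is a holomorphic function $\Xi$ on a fixed disc $|y|<y_0$, depending continuously on $\psi$, with
\[
\Xi(0)=\xi_c,\qquad\Xi'(0)\ne0,\qquad\psi(\Xi(y))=\psi(\xi_c)-y^2 .
\]
Let $\eps_1=y_0^2/8$. For $\psi$ close enough to $\psi_{W^*}$, we have $|\psi(\xi_c)-\ii\pi\nu|<\eps_1/2$, and the inverse exists along $[0,\ii(\pi\nu-\eps_1)]$. With the appropriate sign of $y$, it equals $\Xi(\sqrt{\psi(\xi_c)-b})$ near the end of this segment.

Call a configuration critical if $|W-W^*|<\eps_2$, where $\eps_2>0$ is so small that the last paragraph applies for large $k$. In this case put $Y=x_0+\Xi$ and $a^*=A+\psi(\xi_c)$. The other values of $W\le B_1/\nu$ form a compact set, so all other configurations are regular for large $k$. This proves (c) and the upper bound in (\ref{key}). The lower bound will show that $a^*-a$ stays away from zero on compact parts of $[A,a_k)$. As $a^*-a$ starts in the upper half-plane and moves vertically downwards, it then avoids the cut, and (b) follows.

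\emph{The lower bound in (\ref{key}).} With $z_l=\sum_je^{-\beta_ls_j^\tau}$, we have
\[
\hat\Lambda^\tau(x)=\nu x+\sum_l\frac{\alpha_l}{\beta_l}\,z_l\,(1-e^{-\beta_lx}).
\]
For a critical configuration, $B\asymp1$ gives $\sum_je^{-s_j}\asymp e^{x_0}$, and $A\asymp x_0+\sum_je^{-s_j}$ then gives $\sum_je^{-s_j}\asymp k$. So both $z=(z_l)$ and the vector $(k,\ldots,k)$ of the burst lie in a convex set of the form
\[
\mathcal Z=\{z:\ \Re z_1\ge ck,\ |\Im z_1|\le K\delta k,\ \textstyle\max_l|z_l|\le Kk\}.
\]
For $z\in\mathcal Z$, substitute $x=\log(\alpha_1z_1/\nu)+\ii\pi+\zeta$. On $|\zeta|\le1$, the derivative of $\hat\Lambda^\tau$ becomes $\nu(1-e^{-\zeta})+O(k^{1-\rho})$. Hence there is exactly one critical point $x^*(z)$ in this disc. It has $\zeta=O(k^{1-\rho})$ and is holomorphic in $z$. It equals $x_k$ for the burst. For a critical configuration it equals $Y(0)$, because $\xi_c=\log W+\ii\pi+o(1)$ and $B=\alpha_1z_1e^{-x_0}(1+o(1))$.

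The critical value $a^*(z)=\hat\Lambda^\tau(x^*(z))$ satisfies
\begin{equation}\label{grad}
\frac{\partial a^*}{\partial z_l}=\frac{\alpha_l}{\beta_l}\big(1-e^{-\beta_lx^*(z)}\big)=\frac{\alpha_l}{\beta_l}+\frac{\nu}{\Re z_1}1_{\{l=1\}}+O\Big(k^{-\rho}+\frac\delta k\Big),
\end{equation}
and the error term is $o(\delta)$. We integrate (\ref{grad}) along the segment from $(k,\ldots,k)$ to $z$. Since $|z_l-k|\le K(D_1+D_2)$, this gives
\[
a^*-a_k=\sum_{j\ge0}\varphi(s_j-\ii\delta\sigma_j)-k\varphi(0)+o(\delta)(D_1+D_2),
\]
where $\varphi(x)=\sum_l(\alpha_l/\beta_l)e^{-\beta_lx}+\kappa e^{-x}$ for some real $\kappa\in[0,1]$. On $[0,\infty)$ both $\varphi$ and $-\varphi'=h+\kappa e^{-x}$ are of exact order $e^{-x}$. Also $\sum_j\sigma_j^2e^{-s_j}\le D_1+D_2$. Taylor's formula therefore yields
\[
a^*-a_k=Q_2-Q_1+\ii\delta Q_3+o(\delta)(D_1+D_2),
\]
with the non-negative numbers
\[
Q_1=\sum_{j<k}(\varphi(0)-\varphi(s_j))\asymp D_1,\qquad Q_2=\sum_{j\ge k}\varphi(s_j)\asymp D_2,\qquad Q_3=\sum_{j\ge0}\sigma_j|\varphi'(s_j)| .
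\]
If $s_k\le1$, then $Q_3\ge cD_1$. If $s_k>1$, then $Q_3\ge cD_2$. In either case $|Q_2-Q_1|+Q_3\ge c(D_1+D_2)$. Consequently
\[
|Q_2-Q_1+\ii(\delta Q_3+\eps)|\ge c\big(\eps+\delta(D_1+D_2)\big),
\]
which absorbs the error term for large $k$ and proves (\ref{key}).

\emph{Part (d).} For the burst, $A=k\int h+\nu\log(\alpha_1k/\nu)+\nu+o(1)$. For fixed $W>0$, its fitted compensator at the real point $\log(\alpha_1k/(\nu W))$ thus equals $A-\nu(1+W+\log W)+o(1)$. By monotonicity, the value of $B/\nu$ for the burst tends to $W^*$, which is the zero of $1+W+\log W$. For large $k$, the burst and all configurations sufficiently close to it are therefore critical.

Now fix $k$ and let $\eps\to0$ in (\ref{scale}). Then
\[
z_l-k=\eps\Big(-\beta_l(1-\ii\delta)\sum_{j=1}^{k-1}v_j+e^{\ii\delta}Zv_k1_{\{l=1\}}\Big)+o(\eps),
\]
and $x_0$ and $\psi$ converge to their values for the burst. The assertions about $Y$ follow by continuity. The first equality in (\ref{grad}) and $h(x_k)=-\nu/k$ give the expansion of $a^*$, with
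\[
b_1=-(1-\ii\delta)\big(h(0)+\nu/k\big),\qquad b_2=\alpha_1(1-e^{-x_k})\,e^{\ii\delta}.
\]
Clearly $\Im b_1>0$. By (\ref{grad}), $b_2=(\alpha_1+\nu/k+o(\delta))e^{\ii\delta}$, so $\Im b_2>0$ for large $k$. \qed

\subsection{Proof of Corollary \ref{cor}}

We first show that, for fixed $\theta$ and $u$,
\begin{equation}\label{lln}
L_T(u,\theta)\to\E e^{-uR}\quad\text{in probability},
\end{equation}
with $\varrho$ as at the end of Section \ref{sec:setting}. Inserting one event splits at most one spacing and increases the later residuals by at most $\int h<1$ in total. It therefore changes $\sum_je^{-uR_j(\theta)}$ by at most $2+u$.

Divide $[0,T]$ into $J$ equal blocks, and let $e_J$ be the largest oscillation of $m(\cdot/T)$ on a block. On the $j$th block, replace $N$ by the stationary Hawkes process with baseline $\mu_j=m(j/J)$, constructing all processes by thinning one Poisson process of clusters. Clusters which start before a block have $o(T)$ events in it on average. So the expected number of changed events is at most $Ke_JT+o(T)$.

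Next, compute the residuals in each block with the complete stationary past of that block. This changes the sum by $O_P(1)$, since $H(\infty)-H$ is integrable. By the ergodic theorem, the contribution of the $j$th block, divided by $T/J$, then converges to $\mu_j(1-\eta)^{-1}\E(e^{-uR}\mid\mu=\mu_j)$. The same coupling shows that this expression is Lipschitz in $\mu_j$. Letting $J\to\infty$ and dividing by the result for $u=0$ proves (\ref{lln}).

For $\theta,\theta'\in\Theta$ we have
\[
\sum_j|R_j(\theta)-R_j(\theta')|\le K|\theta-\theta'|\,(T+N(T)).
\]
Hence $\Delta_T$ converges in probability, uniformly on $\Theta$, to a continuous function. By Theorem \ref{thm1} and the uniqueness of Laplace transforms, this function has no zero, so its minimum is positive. The Kolmogorov--Smirnov distance is at least $\sup_u|L_T(u,\theta)-(1+u)^{-1}|$, and so it stays away from zero as well.

It remains to show that the bootstrap critical values tend to zero. By Markov's inequality, it suffices that both statistics, evaluated at $\hat\theta$, tend to zero in probability under the null hypothesis, uniformly in the true parameter $\theta\in\Theta$. Let $\ell$ be the log-likelihood, and put
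\[
\mathcal H(\theta')=\int_0^T\Big(\sqrt{\lambda(t,\theta')}-\sqrt{\lambda(t,\theta)}\Big)^2dt .
\]
We follow the usual Hellinger argument (van de Geer, 1995). The variable $\exp(\frac12(\ell(\theta')-\ell(\theta)+\mathcal H(\theta')))$ is the likelihood ratio for the intensity $\sqrt{\lambda(t,\theta')\lambda(t,\theta)}$, so its mean is at most one. By a union bound, with probability tending to one,
\[
\ell(\theta')-\ell(\theta)+\mathcal H(\theta')\le K\log T
\]
for all $\theta'$ in a $T^{-3}$-net of $\Theta$ of polynomial size.

The Lipschitz constant of $\ell$ is at most $K(T+N(T))^2$, and $\E N(T)\le KT$. The point $\theta'$ of the net nearest to $\hat\theta$ therefore has $\ell(\theta')\ge\ell(\theta)-o_P(1)$, and hence $\mathcal H(\theta')=O_P(\log T)$. The Cauchy--Schwarz inequality gives
\[
\sum_j|R_j(\hat\theta)-R_j(\theta)|=O_P\big(\sqrt{T\log T}\big).
\]
The $R_j(\theta)$ are the first $N(T)$ terms of an independent standard exponential sequence, and $N(T)\ge cT$ with probability tending to one. So both statistics tend to zero, and all bounds are uniform in $\theta$. \qed

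\subsection{Proof of Theorem \ref{thm3}}

Suppose that the set has an accumulation point in $(0,\infty)$. By the Palm inversion formula, $\E R=\nu(1-\eta)/\mu+\int h$. For every $\mu$ in the set we therefore have $\nu=\kappa\mu$, where $\kappa=(1-\int h)/(1-\eta)>0$.

Fix a positive integer $u$. We have
\[
\E e^{-uR}=\int_0^\infty\E\big(\lambda e^{-\Lambda-u\hat\Lambda}\big)dx,\qquad\int_0^\infty\E\big((\lambda+u\hat\lambda)e^{-\Lambda-u\hat\Lambda}\big)dx=1 .
\]
So $\E e^{-uR}=(1+u)^{-1}$ implies
\begin{equation}\label{orth}
\int_0^\infty\E\Big((\lambda(x)-\hat\lambda(x))\,e^{-\Lambda(x)-u\hat\Lambda(x)}\Big)dx=0 .
\end{equation}
For a cluster $C$, let
\[
f_C(x)=\sum\int_0^x(g+uh)(s+t)\,dt,\qquad d_C(x)=\sum(g-h)(s+x),
\]
where the sums run over the ages $s$ of its points in $(-\infty,0]$. The following functions of $x$ do not depend on $\mu$:
\begin{align*}
Q&=(1+u\kappa)x+\int(1-e^{-f_C})\,d\mathcal M,&p&=\E e^{-f_{C^0}},\\
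l&=1-\kappa+\int d_C\,e^{-f_C}\,d\mathcal M,&q&=\E\big(d_{C^0}e^{-f_{C^0}}\big).
\end{align*}
The functions $l$ and $p$ are bounded, $q$ is integrable, and $Q$ is Lipschitz with $Q'\ge1$. By (F2) and Mecke's formula, (\ref{orth}) reads
\[
\int_0^\infty e^{-\mu Q}\,(\mu\,lp+q)\,dx=0 .
\]
The left side is holomorphic for $\Re\mu>0$, so it vanishes for all $\mu>0$. Integrating the second term by parts, substituting $y=Q(x)$ and using the uniqueness of Laplace transforms, we obtain
\begin{equation}\label{point}
\int_0^xq(y)\,dy=-\frac{l(x)p(x)}{Q'(x)}
\end{equation}
for all $u\in\mathbb N$ and all $x$ outside one null set.

Choose $0<x<x'$ outside this set, with $x$ a Lebesgue point of $g$ and $h$ at which $h(x)>0$, and let $u\to\infty$. As $h>0$ almost everywhere, $f_C(x)\to\infty$ whenever $C$ has a point in $(-\infty,0]$. By dominated convergence, $l\to1-\kappa$ and $Q'/u\to\kappa$ at both $x$ and $x'$. In the same way, uniformly in $y\ge x$,
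\begin{align*}
p(y)&=(1-\eta)\,e^{-G(y)-uH(y)}\,(1+o(1)),\\
q(y)&=(1-\eta)\,e^{-G(y)-uH(y)}\,(g(y)-h(y)+o(1)).
\end{align*}
Subtract (\ref{point}) at $x$ from (\ref{point}) at $x'$, and multiply by $ue^{G(x)+uH(x)}/(1-\eta)$. Since $H(y)-H(x)\ge c(y-x)$ on $[x,x']$, the left side converges to $(g(x)-h(x))/h(x)$. The right side converges to $(1-\kappa)/\kappa$.

Thus $h=\kappa g$ almost everywhere. The definition of $\kappa$ now gives $\kappa(1-\eta)=1-\kappa\eta$, so $\kappa=1$ and $g=h$ almost everywhere. This contradicts the assumption. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aguilar, J. and Combes, J. M. (1971). A class of analytic perturbations for one-body Schr\"odinger Hamiltonians. \emph{Comm. Math. Phys.} 22, 269--279.

Baars, J. R., Can, S. U. and Laeven, R. J. A. (2025). Asymptotically distribution-free goodness-of-fit testing for point processes. arXiv:2503.24197.

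Baccelli, F. and Br\'emaud, P. (2003). \emph{Elements of Queueing Theory}, 2nd ed. Springer.

Bacry, E. and Muzy, J.-F. (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \emph{IEEE Trans. Inform. Theory} 62, 2184--2202.

Brown, E. N., Barbieri, R., Ventura, V., Kass, R. E. and Frank, L. M. (2002). The time-rescaling theorem and its application to neural spike train data analysis. \emph{Neural Comput.} 14, 325--346.

Can, S. U., Khmaladze, E. V. and Laeven, R. J. A. (2026). Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814.

Chen, F. and Hall, P. (2013). Inference for a nonstationary self-exciting point process with an application in ultra-high frequency financial data modeling. \emph{J. Appl. Probab.} 50, 1006--1024.

Cordi, M., Challet, D. and Muni Toke, I. (2018). Testing the causality of Hawkes processes with time reversal. \emph{J. Stat. Mech.}; arXiv:1709.08516.

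Corless, R. M., Gonnet, G. H., Hare, D. E. G., Jeffrey, D. J. and Knuth, D. E. (1996). On the Lambert $W$ function. \emph{Adv. Comput. Math.} 5, 329--359.

Daley, D. J. and Vere-Jones, D. (2008). \emph{An Introduction to the Theory of Point Processes, Volume II}, 2nd ed. Springer.

Duren, P. L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 493--503.

Kling, J. C. F. and Vetter, M. (2024). On goodness-of-fit testing for self-exciting point processes. arXiv:2407.09130.

Kwan, T.-K. J., Chen, F. and Dunsmuir, W. (2024). Likelihood inference of the non-stationary Hawkes process with non-exponential kernel. arXiv:2408.09710.

Lallouache, M. and Challet, D. (2016). The limits of statistical significance of Hawkes processes fitted to financial data. \emph{Quant. Finance} 16, 1--11.

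Ogata, Y. (1988). Statistical models for earthquake occurrences and residual analysis for point processes. \emph{J. Amer. Statist. Assoc.} 83, 9--27.

Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

Pham, F. (2011). \emph{Singularities of Integrals}. Springer.

Reynaud-Bouret, P., Rivoirard, V., Grammont, F. and Tuleau-Malot, C. (2014). Goodness-of-fit tests and nonparametric adaptive estimation for spike train analysis. \emph{J. Math. Neurosci.} 4, 3.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.

\endgroup
\end{document}
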